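# You Gain Nothing by Lying to a Reinforcement Learner: The Dueling Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that uses reinforcement learning on behalf of several agents must ask them for their reward functions. When the dynamics are unknown, an agent can shape the planner's estimation error through her report, and existing mechanisms are truthful only approximately. We introduce the Dueling Mechanism, which ranks actions by noisy pairwise comparisons whose noise law is unaffected by the reports. It is exactly truthful in every finite episodic Markov decision process and runs in polynomial time. Over $T$ episodes it reproduces the welfare and utilities of the Vickrey–Clarke–Groves (VCG) mechanism up to $\tilde O(T^{2/3})$, and this exponent is optimal.

We then ask whether truthfulness permits faster learning when only welfare matters. We construct an exactly truthful mechanism with regret $\tilde O(\sqrt T)$. Both bounds are polynomial in the numbers of states, actions and steps, and neither requires a simulator or a reachability assumption.

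## 1. Introduction

Advertising platforms, ride-sharing services and computing clusters make sequences of decisions that affect many participants. Each decision changes the state of the system in a way that the operator must learn. The value of each state, meanwhile, is known only to the participants, who may misreport it.

With known dynamics, the VCG mechanism removes the incentive to lie. Its proof requires an exactly optimal policy, which a learner does not have. Moreover, the learner's error depends on the reports: changing a report changes the variance of the estimated values as well as their means. Existing guarantees for learned dynamic mechanisms therefore allow a gain from lying that grows with $T$ (Qiu et al. 2024). We ask whether this gain can be made exactly zero without giving up efficient learning.

### 1.1. A comparison-based mechanism

Our starting point is Su's (2022) analysis of the Isotonic Mechanism for peer review, which is exactly truthful although it acts on noisy scores. The proof uses exchangeability to give every report *the same noise vector*. It then freezes that vector and compares reports by a deterministic inequality. Su also observes that comparisons survive any monotone distortion of the scores.

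We bring these two ideas into dynamic programming. At each state, every action duels a default action. We add uniform noise to each outcome, clip it, and take the median. A clipped outcome has a law that depends only on the mean of the duel, and the median commutes with clipping. Consequently, all reports can be coupled to one noise vector $\xi$. With $\xi$ frozen, the computation is the Bellman recursion of the *true* process with rewards shifted by $\xi$, apart from a rarely active cap whose effect we offset.

**Theorem 1.1** (full statements in Theorems 1 and 2). *The Dueling Mechanism is exactly truthful, and it learns the VCG outcome at the optimal rate $\tilde O(T^{2/3})$.*

### 1.2. A faster truthful mechanism?

The exponent $2/3$ is the cost of learning VCG prices. To reach welfare regret $\sqrt T$, exploration must itself follow the reports, which gives agents another way to manipulate the learner. This can also be neutralized.

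**Theorem 1.2** (full statement in Theorem 3). *Some exactly truthful mechanism has welfare regret $\tilde O(\sqrt T)$, with polynomial dependence on the size of the process.*

### 1.3. Related work

Bergemann and Välimäki (2010) study efficient mechanisms with known dynamics. Kandasamy et al. (2023) learn VCG mechanisms from bandit feedback. The closest work is Qiu et al. (2024), who treat unknown dynamics. They obtain regret $\tilde O(T^{2/3})$, a matching lower bound for the joint regret of the participants, and approximate truthfulness. Their model allows linear function approximation and rewards reported during play. Ours is tabular, with one report per agent.

Babaioff, Kleinberg and Slivkins (2010) obtain exact truthfulness and $\tilde O(\sqrt T)$ regret in pay-per-click auctions where each agent has one private number. With several private numbers, their later mechanism (2013) improves on random allocation in some cases. Viewing policies as bandit arms does not give our results, because there are exponentially many policies. Dughmi et al. (2017) obtain exact incentive compatibility from samples, using an unbounded number of samples that do not affect payoffs. We know of no earlier exactly truthful mechanism for unknown dynamics with sublinear regret and polynomial dependence on problem size.

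Several ingredients are borrowed:

- Adding uniform noise before a nonlinearity is *dithering* (Schuchman 1964).
- Planning with perturbed rewards appears in Osband et al. (2016).
- Logarithmic barriers on occupancies appear in Lee et al. (2020).
- Debiasing by Taylor expansion over independent subsamples appears in Koltchinskii and Li (2023).

From Su we take the coupling argument and the role of comparisons. We do not need his lemma on isotonic projections.

### 1.4. Organization of the paper

Section 2 presents the Dueling Mechanism. Section 3 shows why ordinary plug-in planning cannot be made truthful. Section 4 states the square-root bound, Section 5 gives the proofs, and Section 6 discusses limitations.

## 2. The Dueling Mechanism

**Assumption 1** (Environment). There are $T$ episodes of $H$ steps. States lie in $H$ layers of at most $S$ states each, and the first layer is $\{s_1\}$. The actions are $0,\dots,A-1$, with $A\ge2$. The transition kernel $P$ is fixed and unknown to the planner.

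Let $D=SAH$, and write $j=(s_j,a_j)$ for a state–action pair. Policies may be randomized and history dependent. Let $q(\pi)$ be the vector of probabilities with which $\pi$ plays each pair. Put $V^*(r)=\max_\pi r\cdot q(\pi)$, and let $\rho(s)$ be the largest probability with which a policy visits $s$.

**Assumption 2** (Agents' private information). Each of $n$ agents has a reward vector $v_i$, indexed by pairs, with entries in $[0,1]$. Before play she reports a vector $b_i$ in the same cube.

**Assumption 3** (Agents' utility). Agent $i$'s utility is $v_i\cdot N$ minus her payment, where $N$ counts the plays of each pair over all episodes.

**Definition 1.** A mechanism is *truthful* if, for every $P$ and all reports of the others, reporting $v_i$ maximizes agent $i$'s expected utility.

**Remark 1.** The agents may know $P$. Exploration episodes count toward their utility.

Write $b=\frac1n\sum_i b_i$. Throughout, $C$ denotes absolute constants and $\mathrm{poly}$ denotes fixed polynomials in $D$ and $\log T$. If $T\le\mathrm{poly}$, playing action $0$ and charging nothing meets all our upper bounds, so we assume that $T$ is larger.

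We use a known exploration result, summed here over actions.

**Lemma 1** (Jin et al. 2020, Theorem 3.3). *For $\tau,\delta\in(0,1)$, an efficient reward-free algorithm uses a number of episodes equal to $1/\tau$ times a polynomial in $D$ and $\log\frac1{\tau\delta}$, and returns a policy $\mu$ with the following property. With probability at least $1-\delta$, its visit probabilities satisfy $\mu(s)\ge\rho(s)/(2SH)$ whenever $\rho(s)\ge\tau$.*

Set
$$B=3H,\quad W=7H^2,\quad m_0=\lceil CW^2H\log T\rceil,\quad m=\lceil H(S^2A\log T)^{1/3}T^{2/3}\rceil .$$

**Step 1 (explore).** Obtain $\mu$ with $\tau=T^{-1/2}$ and $\delta=1/T$. For each layer, play $m$ episodes that follow $\mu$ until they arrive in that layer. Pair successive arrivals at a state $s$ into *duels*, with challengers cycling through $a=1,\dots,A-1$. The first episode of a duel plays $a$ at $s$, the second plays $0$, and both play $0$ afterwards.

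Let $m_s$ be the largest odd number of duels that every challenger at $s$ has completed, or $0$ if there is none. Call $s$ *known* if $m_s\ge m_0$. Finally, play $m$ episodes using only action $0$.

**Step 2 (rank).** Set $g(s)=0$ and $\hat\pi(s)=0$ at unknown states. Process the known states from the last layer to the first.

Score an episode of a duel at $s$ by its total of $b$ from $s$ onward, plus its total of $g$ over the states after $s$. For each of the first $m_s$ duels of challenger $a$, let $Y$ be the first score minus the second. Add an independent uniform variable on $[-W,W]$ to $Y$, and clip the sum to $[0,B]$. Let $G(s,a)$ be the median of these numbers.

Put $g(s)=\max_aG(s,a)$. If $0<g(s)<B$, let $\hat\pi(s)$ be the maximizing challenger. Otherwise let $\hat\pi(s)=0$.

**Step 3 (commit).** Play $\hat\pi$ until five episodes remain. Let $T'$ be the length of this step.

**Step 4 (close).** Draw a pair $(s,a)$ with $a\ne0$ uniformly. Let $\pi^a$ act uniformly before the layer of $s$, play $a$ at $s$, and play $0$ otherwise. Define $\pi^0$ in the same way with $0$ in place of $a$. Play $\pi^a,\pi^0,\pi^a,\pi^0$.

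If the first two episodes both visit $s$, let $Y_1(b)$ be the difference of their $b$-rewards from $s$ onward. Otherwise put $Y_1(b)=0$. Define $Y_2(b)$ likewise from the next two, and let $\chi$ indicate that the third visits $s$. In the last episode, play $\pi^a$ with probability $\frac12+\chi Y_1(b)/(2H)$, and $\pi^0$ otherwise.

**Step 5 (charge).** For a reward vector $r$, let $g_r$ be the result of Step 2 with $r$ in place of $b$. Let $\hat F(r)$ be the sum of:

- the $r$-reward of Step 1;
- $T'$ times the average total of $r+g_r$ in the $m$ all-zero episodes;
- $5/4$ times the $r$-reward of the first four closing episodes, plus $Y_1(r)Y_2(r)/(4H)$.

Agent $i$ pays $b_i\cdot N-n[\hat F(b)-\hat F(b-b_i/n)]$.

**Theorem 1.** *Under Assumptions 1–3, the Dueling Mechanism is truthful. Expected payments and the expected utilities of truthful agents are nonnegative.*

**Remark 2.** The mechanism uses polynomially many arithmetic operations and random draws. Step 4 supplies a small amount of curvature, which offsets the concavity introduced by clipping at $B$.

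### 2.1. Regret properties

Suppose that reports are truthful, and put $v=\sum_iv_i$. The VCG mechanism gives agent $i$ utility $V^*(v)-V^*(v-v_i)$ per episode. Define
$$\mathrm{Reg}=TV^*(v)-\mathbb E[v\cdot N],\qquad \mathrm{Err}_i=\mathbb E\big|\text{utility of }i-T[V^*(v)-V^*(v-v_i)]\big| .$$

**Theorem 2.** *The Dueling Mechanism satisfies*
$$\mathrm{Reg}+\max_i\mathrm{Err}_i\le CnH^3(S^2A\log T)^{1/3}T^{2/3}+n\cdot\mathrm{poly}\cdot\sqrt T .$$

The following version of the lower bound of Kandasamy et al. (2023) shows that the exponent is optimal.

**Proposition 1.** *For $H=A=n=2$ and $S=3$, every mechanism has $\mathrm{Reg}+\mathrm{Err}_1\ge T^{2/3}/20$ on some instance.*

## 3. When is truthfulness possible?

A natural alternative is to explore, estimate $P$, and play an optimal policy of the estimated model. That rule is *scale invariant*: multiplying the reports by a positive constant leaves the law of play unchanged. No choice of payments can make such a learner truthful.

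**Proposition 2.** *For $H=A=2$, $S=3$ and $n=1$, every truthful mechanism with a scale-invariant allocation rule has $\mathrm{Reg}\ge T/4$ on some instance.*

The fixed-width noise in Step 2 breaks this invariance.

## 4. A truthful mechanism with square-root regret

**Theorem 3.** *Under Assumptions 1–3, there is a truthful, individually rational mechanism with $\mathrm{Reg}\le n\cdot\mathrm{poly}\cdot\sqrt T$.*

The exponent $1/2$ is necessary even without incentives (Auer et al. 2002).

The construction has three parts. First, a low-regret learner follows the gradient of a convex function up to a very small bias. Second, we write the remaining error as the mean of a statistic that is itself very small, using the exchangeability of observations. Third, a rarely run experiment measures this statistic and cancels the error in a single episode.

## 5. Proofs

For $j=(s,a)$, let $\alpha_j(b)$ be the expected $b$-reward from $s$ onward of playing $a$ and then $0$, minus that of playing $0$ throughout. This comparison is linear in $b$. The performance difference identity (Kakade and Langford 2002) states that, from any starting state,
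$$q(\pi)=q(\text{all }0)+\sum_jq_j(\pi)\nabla\alpha_j. \tag{1}$$

### 5.1. Proof of Theorem 1

We use two lemmas, whose proofs follow that of the theorem.

**Lemma 2.** *The expected counts in Step 4 equal $\nabla\Psi(b)$, where $\Psi(r)$ is the mean of the third term of $\hat F(r)$.*

*Moreover, let $\omega$ be the outcome of at most $T$ report-independent episodes, and let $\mathcal K_\omega$ be a set of states that were each visited at least five times. Suppose that*
$$F_\omega+\kappa_\omega\sum_{j:s_j\in\mathcal K_\omega}\alpha_j^2$$
*is convex on the cube, where $\kappa_\omega\ge0$ and $(\mathbb E\kappa_\omega^5)^{1/5}\le A^{-4H}T^{-5}$. Then $\mathbb EF_\omega+\Psi$ is convex on the cube.*

Now let $\omega$ consist of $\mu$ and the arrival states in Step 1. For known $s$ and $a\neq0$, let $\xi(s,a)$ be the median of $m_s$ uniform variables on $[-W,W]$, independently over pairs. Put $\xi(s,0)=0$. With terminal value zero, define
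$$\begin{aligned}\mathcal Q(s,a)&=b(s,a)+\sum_{s'}P(s'|s,a)U(s'),\\ U(s)&=\min\Big\{\mathcal Q(s,0)+B,\ \max_a[\mathcal Q(s,a)+\xi(s,a)]\Big\},\end{aligned}\tag{2}$$
where only $a=0$ is allowed at unknown states.

**Lemma 3** (Common noise). *Given $\omega$, the pair $(g,\hat\pi)$ has the same law as the following pair. Take $g(s)=U(s)-\mathcal Q(s,0)$. Take $\hat\pi(s)$ to be the maximizer in (2), or $0$ if the cap is active.*

*Proof of Theorem 1.* Freeze $\xi$, whose law does not depend on $b$. At a given $b$, ties in (2) have probability zero. Without ties, the same branches are selected in a neighborhood of $b$, so $\nabla_bU(s_1)=q(\hat\pi)$. Since $U(s_1)$ is Lipschitz in $b$, the expected counts in Step 3 are the gradient of
$$F_\omega(b)=T'\,\mathbb E_\xi U(s_1).$$

Let $U^\infty$ solve (2) without the cap. Then $U^\infty(s_1)$ is a maximum of affine functions of $b$, so it is convex. We have $0\le U\le U^\infty\le H(1+W)$. If $\|\xi\|_\infty\le1$, then $U^\infty\le2H<B$, and so $U=U^\infty$.

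The recursion for $g$, with or without the cap, involves $(b,\xi)$ only through the numbers $\alpha_j(b)+\xi_j$ for known pairs with $a_j\ne0$. Hence
$$U(s_1)-U^\infty(s_1)=R(\alpha(b)+\xi)$$
for a continuous function $R$.

The density $f$ of $\xi$ is a product of factors proportional to $(1-t^2/W^2)^k$, with $4\le k\le T$. Under such a factor, $(1-t^2/W^2)^{-4}$ has mean at most $(3/2)^4$. Therefore $\mathbb E(\partial_j\partial_{j'}f/f)^2\le CT^4$. Moving both derivatives onto $f$ and applying Cauchy–Schwarz gives
$$\big\|\nabla_u^2\,\mathbb ER(u+\xi)\big\|_{u=\alpha(b)}\le T^C\,\mathbb P(\|\xi\|_\infty>1)^{1/2}.$$
By Hoeffding's inequality,
$$\mathbb P(|\xi(s,a)|>t)\le2e^{-m_st^2/(2W^2)}. \tag{3}$$
Thus Lemma 2 applies with $\kappa_\omega=T^Ce^{-m_0/(4W^2)}$, provided that the constant in $m_0$ is large enough.

Let $c$ be the expected counts in Step 1. We have shown that $F(b)=b\cdot c+\mathbb EF_\omega(b)+\Psi(b)$ is convex and that $\mathbb EN=\nabla F(b)$. Also, $U(s_1)$ is the value of the all-zero policy for the reward $b+g$. Hence $\mathbb E\hat F(r)=F(r)$ for every $r$.

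Let $b^*$ be the mean report when agent $i$ is truthful. Put $b^-=b-b_i/n$, which she cannot influence. Her expected utility is
$$n\big[F(b)+(b^*-b)\cdot\nabla F(b)-F(b^-)\big]\le n\big[F(b^*)-F(b^-)\big],$$
with equality at $b=b^*$. The right side is nonnegative because $\nabla F\ge0$. Her expected payment is $n[F(b^-)-F(b)-(b^--b)\cdot\nabla F(b)]$, which is nonnegative by convexity. ∎

*Proof of Lemma 2.* Fix the pair $j=(s,a)$. Let $\eta\ge A^{-H}\rho(s)$ be the probability that uniform play reaches $s$. Then
$$q(\pi^a)-q(\pi^0)=\eta\nabla\alpha_j,\qquad \mathbb E[\chi Y_1]=\eta^3\alpha_j,\qquad \mathbb E[Y_1Y_2]=\eta^4\alpha_j^2 .$$
The expected counts are therefore the gradient of
$$\tfrac52\,b\cdot[q(\pi^a)+q(\pi^0)]+\eta^4\alpha_j^2/(4H).$$
This proves the first claim. It also shows that $\alpha_j^2$ has coefficient at least $A^{-4H}\rho(s)^4/(4HD)$ in $\Psi$.

Five visits to $s$ have probability at most $(T\rho(s))^5$. By Hölder's inequality,
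$$\mathbb E[\kappa_\omega\mathbf 1\{s\in\mathcal K_\omega\}]\le A^{-4H}\rho(s)^4/T.$$
This is at most that coefficient when $T\ge4HD$. ∎

*Proof of Lemma 3.* Every duel outcome satisfies $|Y|\le4H^2$. If $Z$ is uniform on $[-W,W]$ and $t\in[0,B]$, then
$$\mathbb P(Y+Z>t)=\frac{W+\mathbb EY-t}{2W}=\mathbb P(\mathbb EY+Z>t).$$
So $Y+Z$ and $\mathbb EY+Z$ have the same law after clipping.

Condition on $\omega$ and on the computations for later layers. Let $U$ on those layers be the value of the all-zero policy for $b+g$. The duels of the current layer use separate episodes, so they are independent, with means $\mathcal Q(s,a)-\mathcal Q(s,0)$.

Medians commute with clipping. Hence the $G(s,a)$ are jointly distributed as the clipped values of $\mathcal Q(s,a)-\mathcal Q(s,0)+\xi(s,a)$. Taking the maximum gives (2), and backward induction completes the proof. ∎

### 5.2. Proofs of Theorem 2 and the propositions

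*Proof of Theorem 2.* Put $\tau'=T^{-1/2}+CDm_0/m$. By Lemma 1, Chernoff's bound and (3), the following hold outside an event of probability $CD/T$:

- every state with $\rho(s)\ge\tau'$ is known and has $m_s\ge m\rho(s)/(CD)$;
- every known pair has $|\xi(s,a)|\le W\sqrt{2\log T/m_s}\le1$.

The square roots of a policy's state-visit probabilities sum to at most $H\sqrt S$. Hence every policy satisfies
$$|\xi\cdot q(\pi)|\le\varepsilon:=CWH\sqrt{DS\log T/m}+D\tau' .$$

The cap is inactive, so $\hat\pi$ is optimal for $b+\xi$ among policies that play $0$ at unknown states. That restriction costs at most $HD\tau'$. Thus both $b\cdot q(\hat\pi)$ and $U(s_1)$ are within $2\varepsilon+HD\tau'$ of $V^*(b)$.

The all-zero episodes estimate $U(s_1)$ with mean absolute error at most $4H^2/\sqrt m$. Steps 1 and 4 use at most $(H+1)m+\mathrm{poly}\cdot\sqrt T$ episodes. Therefore $\mathrm{Reg}/n$ and $\mathbb E|\hat F(r)-TV^*(r)|$, for each $r$, are at most
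$$CH^2m+CTH^{7/2}S\sqrt{A\log T/m}+\mathrm{poly}\cdot\sqrt T .$$
A truthful agent's realized utility is $n[\hat F(b)-\hat F(b^-)]$. Substituting $m$ finishes the proof. ∎

Both propositions use the process in which action $a\in\{0,1\}$ leads to a state $z_a$ with probability $p_a$, and to a worthless state otherwise.

*Proof of Proposition 1.* Agent 1 values only $z_0$ and agent 2 only $z_1$, each at $1$. Take $p_0=1$ and $p_1\in\{\frac14,\frac14+\epsilon\}$, with $\epsilon=T^{-1/3}/5$.

If $\mathrm{Reg}\le T^{2/3}$ in the first instance, then at most $2T^{2/3}$ episodes begin with action $1$ in expectation. The laws of play then have Kullback–Leibler divergence at most $12T^{2/3}\epsilon^2<\frac12$, and total variation distance at most $\frac12$. Agent 1's VCG utilities over $T$ episodes differ by $\epsilon T$. Hence $\mathrm{Err}_1\ge\epsilon T/4$ in one of the instances. ∎

*Proof of Proposition 2.* Let the agent value $z_a$ at $r_a\in(0,1]$, and put $\alpha(r)=p_1r_1-p_0r_0$. Let $M(r)$ be the expected number of episodes that begin with action $1$. It is a polynomial in $p$. Adding two truthfulness inequalities gives
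$$(\alpha(r)-\alpha(r'))(M(r)-M(r'))\ge0.$$

Suppose that $\alpha(r),\alpha(r')>0$. Scaling down either report makes its comparison the smaller one without changing $M$, so $M(r)=M(r')$. This holds on a nonempty open set of $p$, and hence for all $p$. At $p=(1,1)$, the reports $(1,\frac12)$ and $(\frac12,1)$ have regrets $M/2$ and $(T-M)/2$. ∎

### 5.3. Proof of Theorem 3

It suffices to find an allocation rule with the stated regret for which $\mathbb EN$ is the gradient of a convex function of $b$, for every $P$. Such a rule is cyclically monotone in each report. For nonnegative types closed under scaling down, Theorem 3.1 of Babaioff et al. (2013) turns it into a truthful, individually rational mechanism. The transformation runs the rule once and changes its input with probability at most $n\delta$. We take $\delta=1/(nT)$.

We construct a rule for $T$ episodes and append Step 4. Replacing $T$ by $T-5$ then gives the theorem. Choose integers
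$$Q=\lceil D\log T\rceil^3\ \ll\ J\ \ll\ L\ \ll\ \gamma\ \ll\ \ell,$$
each a sufficiently large fixed power of its predecessor. We may assume $T\ge\ell^{10}$. In this subsection, *bounded* means at most $T^C$ in absolute value.

#### 5.3.1. Runs and target flows

Obtain $\mu$ from Lemma 1 with $\tau=T^{-1/2}$ and $\delta=e^{-L}$. Play it $\lceil CL\sqrt T\rceil$ times and record the visit frequencies $\hat\mu(s)$. Now call $s$ *known* if $\hat\mu(s)\ge T^{-1/2}$, and let $\omega$ be the outcome of this stage.

Call $\omega$ *good* for $P$ if
$$\mu(s)\ge\hat\mu(s)/2\ \text{ for known }s,\qquad \rho(s)\le4D\max\{\hat\mu(s),T^{-1/2}\}\ \text{ for all }s.$$
By Chernoff's bound, $\omega$ is good except with probability $T^Ce^{-L}$. Fix $\omega$ for now.

A *run* from a known state $s$ occupies $\lceil2L/\hat\mu(s)\rceil$ episodes of $\mu$. At the first visit to $s$, we take control for the rest of that episode, always playing $0$ at unknown states. The run *fails* if $s$ is never visited, which has probability at most $e^{-L}$ for good $\omega$. A run from $s_1$ is simply one episode and never fails.

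A run consists of *segments*. A segment of type $j$ starts with the known pair $j$ and ends on arrival at the next known state, or at the end of the episode. Let $\mathsf P_j$ be its law, $p_j(s)$ its probability of arriving at $s$, and $r_j$ its mean $b$-reward.

Write $\mathbb E^\circ$ for expectation in the idealized model where no run fails. That model makes sense for arbitrary laws $\mathsf P'_j$ on segments. Call $\mathsf P'$ *near* $\mathsf P$ if corresponding laws are within $T^{-3}$ in total variation.

For a schedule of runs fixed by $\omega$ and any statistic $Z$ of its segments, the Markov property gives
$$\mathbb E[Z\,\mathbf 1\{\text{no failure}\}]=\lambda\,\mathbb E^\circ Z. \tag{4}$$
The success probability $\lambda$ does not depend on $b$.

Let $\theta=(p,r)$, where each $p_j$ is a subprobability vector on later known states and $|r_j|\le2H$. Let $\sigma(s)\ge\ell$ at known states, with total $|\sigma|\le2T$, and put $\beta=\sqrt{\ell|\sigma|}$. Writing $x(s)=\sum_ax_{(s,a)}$, define
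$$\varphi(\theta)=\max_{x>0}\Big\{r\cdot x+\beta\sum_j\log x_j:\ x(s)=\sigma(s)+\sum_jx_jp_j(s)\text{ for all known }s\Big\}.$$

The optimizer $x=x(\theta)$ gives the expected segment counts when $\sigma(s)$ runs start at each $s$ and follow $\pi(a|s)=x_{(s,a)}/x(s)$. The function $\varphi$ is convex in $r$, with $\nabla_r\varphi=x$. First-order optimality gives, for every feasible $y\ge0$,
$$\sum_jy_j/x_j\le D+r\cdot(x-y)/\beta. \tag{5}$$
This has three consequences.

**(a)** The reward $r\cdot x$ is within $D\beta$ of the unregularized optimum.

**(b)** Every $x_j\ge\ell/(5D^2)$. To see this, form $y$ by making $\ell$ of the runs from $s_j$ begin with $a_j$. Then $y_j\ge\ell$ and $r\cdot(x-y)\le4H^2\ell\le4H^2\beta$.

**(c)** If $\sigma\le\sigma'\le\gamma\sigma$, the corresponding optimizers satisfy $x'\le2D\gamma x$. Take $y$ to be $x'/\gamma$ plus an optimal unregularized flow for $\sigma-\sigma'/\gamma$. The unregularized optimum is linear in $\sigma$, so (a) shows that $y$ is within $D\beta$ of it. Now apply (5).

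The next lemma is proved in Section 5.3.5.

**Lemma 4.** *Suppose that we have $J+1$ independent batches. For every $j$, each batch contains a fixed number $n_j\ge x_j/\gamma^2$ of independent samples from $p_j$, and $n_j$ independent samples in $[-2H,2H]$ with mean $r_j$. Then:*

1. *$\varphi(\theta)$ has a bounded estimator with bias at most $e^{-J}$.*
2. *For a given $s$, the vector $\pi(\cdot|s)$ has a probability-vector estimator $\hat\pi(\cdot|s)$ with bias at most $e^{-J}$ in each entry.*
3. *Except with probability $e^{-L/2}$, we have $\hat\pi(\cdot|s)\ge(1-\frac1{10D})\pi(\cdot|s)$, and the plug-in estimate $\hat x$ from the first batch is within one percent of $x$ in every entry.*

*Moreover, the third derivatives of $\varphi$ are bounded.*

#### 5.3.2. The learner

In phase $0$, for every known pair $j$, make $\ell$ runs that begin with $j$ and then play $0$.

Phases $k=1,\dots,K$, where $K=\lceil\log_\gamma T\rceil+1$, use
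$$\sigma_k(s)=\ell+t_k\mathbf 1\{s=s_1\},\qquad t_k=\lceil t_K\gamma^{k-K}\rceil,$$
with $t_K$ chosen to fill the horizon. Let $x_k,\varphi_k,\pi_k$ be the corresponding targets. Phase $k$ makes $\sigma_k(s)$ runs from each known $s$ under a policy $\hat\pi_k$. The runs from $s_1$ come last.

We compute $\hat\pi_k$ by Lemma 4 from the segments of phase $k-1$, with separate batches for each state. For $k=1$, use the initial segments of the runs. For $k>1$, use the first $\lfloor\hat x_{k-1,j}/2\rfloor$ segments of type $j$. Here $\hat x_{k-1}$ is the plug-in estimate obtained when computing $\hat\pi_{k-1}(\cdot|s_1)$. Divide the segments into $D(J+1)$ equal batches, discarding remainders. If a run fails or segments are lacking, play $0$ in all later runs.

Let $M_j$ count the segments of type $j$ in phases $1,\dots,K$. We claim that, for arbitrary segment laws,
$$\Big|\mathbb E^\circ M_j-\sum_kx_{k,j}(p,r)\Big|\le T^Ce^{-J}. \tag{6}$$

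To prove this, generate an independent infinite list of segments for every phase and type. Define the estimates from these lists, whether or not the segments are actually played.

The batches for phase $1$ are large enough for Lemma 4 because $x_{1,j}\le2D\ell$. If $\hat x_{k-1}$ is accurate, then (b) and (c) show that the batches for phase $k$ have size at least $x_{k,j}/(CD^2J\gamma)$, which is also enough. Part 3 of the lemma then makes $\hat x_k$ accurate and makes the expected counts under $\hat\pi_k$ at least $0.9x_k$. By (b) and Chernoff's bound, no shortage occurs. By induction, all of this holds outside an event of probability $T^Ce^{-L/2}$.

Given an accurate $\hat x_{k-1}$, the vectors $\hat\pi_k(\cdot|s)$ are independent over $s$. Expected counts are multilinear in these vectors, so part 2 yields (6).

We can now bound the regret. At most $\ell^2\sqrt T$ episodes lie outside the $\sum_kt_k$ runs from $s_1$. For good $\omega$, playing $0$ at unknown states costs at most $4HD^2T^{-1/2}$ per episode. By (a) and (6), the learner's regret for the reward $b$ is at most $\ell^3\sqrt T$.

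The *shortened learner* plays only one of the last $t_K$ episodes and gives it weight $t_K$. It produces statistics $M_j$ with the same means.

#### 5.3.3. A potential that depends only on comparisons

Consider a second experiment with $J+1$ batches of sizes $n_j=\lceil T\hat\mu(s_j)/\gamma\rceil$. It samples $p_j$ by runs that begin with $j$ and then play $0$. Each reward sample uses two further runs to hold a duel between $a_j$ and $0$, scored by $b$. The outcome is randomly rounded to a *coin* in $\{-2H,2H\}$ with the same mean, namely $\alpha_j(b)$.

Let $Z$ be the sum over $k$ of the estimators of $\varphi_k$ from Lemma 4. Let $\Phi(u)$ be its mean when the coins have means $u$. This is a polynomial whose coefficients depend on $\omega$ and $p$, but not on $b$.

Differentiating in $u_j$ amounts to summing divided differences of $Z$ over the coins of type $j$. There are at most $T$ coins. Hence $\Phi$ has bounded derivatives up to order three for $\|u\|_\infty\le2H$, and
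$$\partial_j\Phi(\alpha(b))=\mathbb E^\circ Z_j$$
for a bounded statistic $Z_j$.

Suppose that $\omega$ is good and that the segment laws are near $\mathsf P$. For every reward vector $u$,
$$x_{k,j}(p,u)\le D\ell+T\rho(s_j)+1\le\gamma^2n_j.$$
Lemma 4 therefore gives $|\Phi(u)-\sum_k\varphi_k(p,u)|\le Ke^{-J}$ for $\|u\|_\infty\le2H$. Both functions have bounded third derivatives. Taking finite differences with mesh $e^{-J/3}$ gives, for $\|u\|_\infty\le H$,
$$\Big\|\nabla\Phi(u)-\sum_kx_k(p,u)\Big\|\le T^Ce^{-J/3},\qquad \nabla^2\Phi(u)\succeq-T^Ce^{-J/3}I. \tag{7}$$

If $V^0$ is the value function of the all-zero policy, then $\alpha_j=r_j+p_j\cdot V^0-V^0(s_j)$. So $(\alpha-r)\cdot y$ is constant over feasible flows, and $x_k(p,\alpha)=x_k(p,r)$.

Run the shortened learner and the second experiment independently, and put $\Delta_j=M_j-Z_j$. By (6) and (7), for good $\omega$,
$$|\mathbb E^\circ\Delta_j|\le T^Ce^{-J/3}\quad\text{for all segment laws near }\mathsf P. \tag{8}$$

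#### 5.3.4. Cancelling the remainder

Identify a policy with its vector of products of action probabilities, indexed by trajectories. The map $q$ is linear in this vector. Call a linear combination of differences of policies a *perturbation*.

Policies are characterized by linear equations and nonnegativity, and every entry of the uniform policy is $A^{-H}$. Hence the uniform policy plus a perturbation of sup norm at most $A^{-H}$ is again a policy.

We need two more lemmas. The first turns a small mean into a small statistic. The second turns a statistic that is small on average into one that is always small.

**Lemma 5.** *Let $\psi$ be a bounded function of a table of independent segments, with $d_j$ entries of law $\mathsf P_j$ in row $j$ and $\sum_jd_j\le T$. Suppose that its mean has absolute value at most $T^Ce^{-J/3}$ under all laws near $\mathsf P$. Given rows of lengths $2d_j$, let $\bar\psi$ be the average of $\psi$ over all ordered selections of $d_j$ entries from each row. Then $\mathbb E|\bar\psi|\le T^Ce^{-Q}$.*

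**Lemma 6.** *There is a fixed reference experiment of $T-1$ episodes with the following property. Suppose that an adaptive experiment of at most $T-1$ episodes outputs a perturbation $\nu$, with $\mathbb E\|\nu\|_\infty\le\epsilon$ for every $P$. Then some perturbation $\nu'$, computed from the reference experiment, satisfies $\mathbb E\nu'=\mathbb E\nu$ for every $P$ and $\|\nu'\|_\infty\le\epsilon T^{2DS}$ surely.*

Fix $\omega$ and $b$. Call a scalar function of $P$ *estimable* if it is the mean of a bounded statistic. Call a vector function estimable if it equals $\mathbb E\,q(\nu)$ for a bounded random perturbation $\nu$. Call either *negligible* if, in addition, the statistic has mean norm at most $T^Ce^{-Q}$ whenever $\omega$ is good for $P$.

A negligible scalar times an estimable function is negligible, since the two experiments can be run in succession. We check the total number of episodes at the end.

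*First,* let $X_\omega$ be the learner's expected counts. Let $c_\omega$ be the same quantity when action $0$ is played in all runs of phases $k\ge1$. It does not depend on $b$. Applying (1) to every run gives
$$X_\omega-c_\omega=\sum_j\mathbb E[M_j]\,\nabla\alpha_j .$$
This vector is estimable. Execute the shortened versions of both procedures, and subtract the weighted sums of the policies that they play.

*Second,* let $\lambda_0$ be the success probability of a schedule with one run from every known state. Then $\lambda_0\nabla\alpha_j$ is estimable.

Indeed, let $\mu^a$ follow $\mu$, except that on reaching $s_j$ it plays $a$ and then $0$. We have $q(\mu^{a_j})-q(\mu^0)=\mu(s_j)\nabla\alpha_j$. Count the attempts to reach $s_j$ in its run, stopping at the first success. Their expected number times $\mu(s_j)$ is the success probability of that run. Output this count times $\mu^{a_j}-\mu^0$, times the indicator that the other runs succeed.

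*Third,* let $\lambda_1$ and $\lambda_2$ be the success probabilities of the shortened learner and of the second experiment. Put $d_j=\lceil T\hat\mu(s_j)/\sqrt\gamma\rceil$. Let $\lambda_3$ be the success probability of collecting a table with $2d_j$ segments of each type, using one run per entry. We claim that
$$\lambda_1\lambda_2\lambda_3\,\mathbb E^\circ\Delta_j\quad\text{is negligible.} \tag{9}$$

Let $\mathcal O$ be the event that the experiments defining $\Delta_j$ use more than $d_{j'}$ segments of some type $j'$. These experiments start at most $CDJT\hat\mu(s')/\gamma$ runs at each $s'$. Under laws near $\mathsf P$, such a run passes through $s$ with conditional probability at most $\rho(s)/\mu(s')+HT^{-3}$. For good $\omega$, these probabilities sum to at most $CD^3JT\hat\mu(s)/\gamma$. Chernoff's bound gives $\mathbb P(\mathcal O)\le De^{-L}$.

By (4), $\lambda_1\lambda_2\mathbb E^\circ[\Delta_j\mathbf 1_{\mathcal O}]$ is therefore negligible. Averaging $\Delta_j\mathbf 1_{\mathcal O^c}$ over internal randomness gives a function $\psi$ of a table with row lengths $d_{j'}$. It satisfies the hypothesis of Lemma 5 by (8). Thus $\lambda_3\mathbb E^\circ\psi=\lambda_3\mathbb E^\circ\bar\psi$ is negligible, and (9) follows.

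*Finally,* each $\lambda_i$ is estimable and each $1-\lambda_i$ is negligible. So is
$$\mathbb EM_j-\lambda_1\mathbb E^\circ M_j=\mathbb E[M_j\mathbf 1\{\text{some run fails}\}].$$
Define
$$F_\omega(b)=b\cdot c_\omega+\lambda_0\lambda_1\lambda_2\lambda_3\,\Phi(\alpha(b)).$$
Then
$$\begin{aligned}X_\omega-\nabla F_\omega={}&(1-\lambda_0\lambda_2\lambda_3)(X_\omega-c_\omega)\\&+\sum_j\Big[\lambda_2\lambda_3(\mathbb EM_j-\lambda_1\mathbb E^\circ M_j)+\lambda_1\lambda_2\lambda_3\mathbb E^\circ\Delta_j\Big]\lambda_0\nabla\alpha_j ,\end{aligned}$$
and every term is negligible.

This representation uses at most $CD$ experiments. A run from $s$ occupies at most $3L/\hat\mu(s)$ episodes, so each experiment has length at most $T/\gamma^{1/3}$. Together with the stage that produces $\omega$, they fit in $T-1$ episodes.

Now average over $\omega$, writing $X=\mathbb EX_\omega$ and $F=\mathbb EF_\omega$. For each $b$, we have a single experiment whose output satisfies, for every $P$,
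$$\mathbb E\,q(\nu)=\nabla F(b)-X(b),\qquad\mathbb E\|\nu\|_\infty\le T^Ce^{-Q}.$$
Let $\nu'$ be given by Lemma 6. The choice of $Q$ ensures that $T\|\nu'\|_\infty\le A^{-H}$.

The allocation rule is as follows.

- With probability $1-1/T$, run the learner.
- Otherwise, run the reference experiment, and then play the uniform policy plus $(T-1)\nu'$ for one episode.
- In either case, finish with Step 4.

Its expected counts are exactly
$$(1-1/T)\nabla F(b)+\nabla\Psi(b)+\text{a vector independent of }b.$$

By (7), the convexity hypothesis of Lemma 2 holds with $\kappa_\omega\le T^Ce^{-J/3}$ for good $\omega$. It holds with $\kappa_\omega\le T^C$ for the other outcomes, which have probability at most $T^Ce^{-L}$. Hence $(1-1/T)F+\Psi$ is convex. The second branch and Step 4 add at most $6H$ to the regret for $b$. This proves Theorem 3. ∎

#### 5.3.5. Proofs of Lemmas 4–6

*Proof of Lemma 4.* We first show that, for some $R\le D^C$, the optimizer extends holomorphically to the polydisc
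$$|p'_j(s)-p_j(s)|\le\frac{\sqrt{\ell\,x(s)}}{Rx_j},\qquad|r'_j-r_j|\le\frac{\sqrt{\ell\,x_j}}{Rx_j}, \tag{10}$$
and that $|x'_j/x_j-1|\le1/(100D)$ there.

The Lagrange multipliers $w$ satisfy $w(s_j)=r_j+\beta/x_j+p_j\cdot w$. A run from $s$ under $\pi$ plays $j$ with probability at most $x_j/x(s)$. Summing along such a run gives
$$|w(s)|\le2H^2+D\beta/x(s).$$

Substitute $x'_j=x_j(1+z_j)$ and $w'(s)=w(s)+\beta\zeta(s)/x(s)$. The optimality equations at $(p',r')$ become
$$z+\mathbf G^\top\zeta=e+\mathbf E^\top\zeta+\frac{z^2}{1+z},\qquad\mathbf Gz=\mathbf E(\mathbf 1+z), \tag{11}$$
where the fraction is taken entrywise and
$$\mathbf G_{sj}=\frac{x_j(\mathbf 1\{s_j=s\}-p_j(s))}{x(s)},\qquad\mathbf E_{sj}=\frac{x_j(p'_j(s)-p_j(s))}{x(s)},$$
$$e_j=\frac{x_j}{\beta}\big[r'_j-r_j+(p'_j-p_j)\cdot w\big].$$
Since $\sqrt{\ell\,x(s)}\le\min\{x(s),\beta\}$, the entries of $\mathbf E$ and $e$ are at most $CD^3/R$ on (10).

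The entries of $\mathbf G$ lie in $[-1,1]$. Given $y$, we can solve $\mathbf Gz=y$ layer by layer, with $z_j$ depending only on $s_j$. The solution has $\|z\|_\infty\le H\|y\|_\infty$, because $\sum_jx_jp_j(s)\le x(s)$. Hence $\|(\mathbf G\mathbf G^\top)^{-1}\|\le D^C$, and the linear map on the left of (11) has an inverse of norm at most $D^C$.

Take $R$ to be a large enough power of $D$. Applying this inverse to the right side of (11) then defines a contraction on a ball of radius $D^{-C}\le1/(100D)$. Its iterates converge uniformly, so the fixed point is holomorphic. At admissible real parameters it solves the optimality equations, so it is the optimizer.

It follows that $\varphi$ is holomorphic and bounded on (10). All radii are at least $T^{-C}$, so Cauchy's estimates bound its third derivatives.

Let $\|\cdot\|$ be the norm whose unit ball about $\theta$ is (10). Let $\hat\theta_0,\dots,\hat\theta_J$ be the batch means. By Bernstein's and Hoeffding's inequalities, outside an event of probability $T^Ce^{-L}$ every batch satisfies
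$$x_j|\hat p_j(s)-p_j(s)|\le\sqrt{2L\gamma^2x(s)}+L\gamma^2,\qquad x_j|\hat r_j-r_j|\le CH\sqrt{L\gamma^2x_j}.$$
Since $\ell\gg\gamma$, this implies $\|\hat\theta_i-\theta\|\le1/100$ for all $i$. In particular, $\hat x=x(\hat\theta_0)$ is accurate.

For $f=\varphi$ or $f=\pi(a|s)$, define
$$\hat f=\sum_{k=0}^J\frac1{k!}\,\mathrm d^kf(\hat\theta_0)\big[\hat\theta_1-\hat\theta_0,\dots,\hat\theta_k-\hat\theta_0\big].$$
Let $\Omega$ be the supremum of $|f-f(\theta)|$ on (10). When $\|\hat\theta_0-\theta\|\le1/100$, Cauchy's formula in $k\ge1$ variables gives
$$\big|\mathrm d^kf(\hat\theta_0)[y_1,\dots,y_k]\big|\le k!\,3^k\,\Omega\prod_i\|y_i\|.$$

Condition on such a $\hat\theta_0$. By independence, the mean of $\hat f$ is the Taylor polynomial evaluated at $\theta$, whose error is at most $\Omega(0.03)^J$. Also, $|\hat f|\le T^{CJ}$ always, and $|\hat f-f(\theta)|\le2\Omega$ when all batches are accurate.

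For $f=\pi(a|s)$ we have $\Omega\le3\pi(a|s)/(100D)$, and the estimates sum to one over $a$. If an entry is negative, replace the vector by action $0$. For $f=\varphi$, clip the estimate to a large enough interval $[-T^C,T^C]$. Neither change acts when all batches are accurate, which proves part 3. The total bias is at most $T^C(0.03)^J+T^{CJ}e^{-L}\le e^{-J}$. ∎

*Proof of Lemma 5.* By exchangeability, we may assume that $\psi$ is symmetric within each row. Write its Hoeffding (1948) decomposition as $\sum_I\psi_I$, where $I$ ranges over sets of table positions.

Passing to $\bar\psi$ multiplies the total squared norm of the components with $k_j$ positions in row $j$ by
$$\prod_j\binom{d_j}{k_j}\Big/\binom{2d_j}{k_j}\le2^{-\sum_jk_j}.$$
Components with $|I|>4Q$ therefore contribute at most $T^C2^{-4Q}$ to $\mathbb E\bar\psi^2$.

For $|I|\le4Q$ and segments $(y_i)_{i\in I}$, consider the laws
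$$\mathsf P'_j=\mathsf P_j+\sum_{i\in I\text{ in row }j}t_i(\delta_{y_i}-\mathsf P_j),\qquad0\le t_i\le T^{-4}.$$
They are near $\mathsf P$. The mean of $\psi$ under them is a polynomial of degree at most $T$. Its mixed derivative in all the $t_i$ at zero is a positive integer multiple of $\psi_I(y)$.

Markov's inequality for derivatives of polynomials, applied once per variable, gives
$$|\psi_I(y)|\le(2T^6)^{|I|}T^Ce^{-J/3}.$$
There are at most $(T+1)^{4Q}$ such sets. They contribute at most $T^{CQ}e^{-2J/3}\le e^{-2Q}$ to $\mathbb E\bar\psi^2$. Taking square roots finishes the proof. ∎

*Proof of Lemma 6.* Pad the given experiment to $T-1$ episodes. The *type* $c$ of a history is its array of counts of triples $(s,a,s')$, with a dummy successor after the last layer. There are at most $T^{DS}$ types. Put
$$P^c=\prod_{s,a,s'}P(s'|s,a)^{c(s,a,s')}.$$
The probability of a history is $P^c$ times a factor independent of $P$. Hence $\mathbb E\nu=\sum_c\nu_cP^c$ for perturbations $\nu_c$ independent of $P$, and $\|\nu_c\|_\infty P^c\le\epsilon$ for every $P$.

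The reference experiment draws a type uniformly and plays its empirical Markov policy $T-1$ times. It observes type $c$ with probability $w_cP^c$, for some $w_c$ independent of $P$.

Let $P_c$ be the empirical kernel of $c$, completed arbitrarily at unvisited pairs. Under $P_c$ and the empirical policy of $c$, the probability of observing $c$ is a product over states of multinomial probabilities, each evaluated at its own mean. Each factor is at least $T^{-AS}$ (Cover and Thomas 2006, Theorem 11.1.4). Therefore $w_cP_c^{\,c}\ge T^{-2DS}$.

On observing $c$, output $\nu'=\nu_c/w_c$. Its mean is $\sum_c\nu_cP^c$, and evaluating the two bounds at $P_c$ gives $\|\nu'\|_\infty\le\epsilon T^{2DS}$. ∎

## 6. Discussion

In finite episodic reinforcement learning, exact truthfulness does not change the optimal exponent of $T$. The exponent is $2/3$ for reproducing VCG utilities and $1/2$ for welfare alone.

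The two mechanisms differ in practicality. The Dueling Mechanism is efficient, and its realized utilities concentrate. Theorem 3 is an existence result: its polynomial has large degree, we give no efficient way to compute its correction, and its payments include rare large rebates. An efficient square-root mechanism and the optimal dependence on $S$, $A$ and $H$ remain open.

Our agents are risk neutral and report once. It would be useful to allow preferences that are learned during play, and to extend the common-noise coupling to function approximation.
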